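\documentclass[aps,pra,onecolumn,nofootinbib,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\avg}[1]{\langle #1\rangle_T}
\newcommand{\sth}{\sigma_{\rm th}}
\newcommand{\tfr}{\tau_{\rm fr}}

\begin{document}

\title{Purity bounds over all measurement-angle protocols\texorpdfstring{\\}{ } for a continuously monitored quantum oscillator}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider a damped quantum oscillator that starts in thermal equilibrium and is monitored along conjugate quadratures whose angle is the control. Sabbagh, Movilla Miangolarra, Jordan, and Georgiou optimized its conditional purity within particular families of protocols and left global optimality open. We prove bounds over all protocols. Assume, as they do, that the stronger detector is at least as efficient as the weaker one and that the effective efficiency exceeds the squared thermal purity. For an isotropic measurement frame, we show that uniform rotation maximizes the long-run mean purity among all protocols with the same root-mean-square rotation rate relative to the oscillator. For an isotropic frame and arbitrary detectors, we give a necessary and sufficient condition for the fast-rotation limit to be optimal at every instant. It holds under the above assumptions, which settles the isotropic finite-horizon problem. For an anisotropic frame, under the same assumptions, we derive an explicit ceiling on the long-run mean purity. We also prove that optimized fast vibration is globally optimal in the long run whenever a $2\times2$ sensitivity matrix is positive semidefinite. This includes a single detector at any anisotropy.
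\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A continuous measurement removes entropy from the conditional state of a quantum system, and the amount removed depends on which observable is measured at each time. For a qubit, Jacobs found that adapting the measurement basis accelerates purification~\cite{jacobs2003}. Showing that no other protocol does better required a separate argument~\cite{wiseman2008}, and imperfect detection and decoherence can change the optimum~\cite{li2013,jiang2020,liu2026}. A finite rotation speed complicates the qubit problem further~\cite{jacobs2004,sridharan2012}.

For an oscillator in a Gaussian state, the purity is determined by a Riccati equation~\cite{doherty1999,genoni2016}. Stroboscopic measurements have been analyzed in this setting~\cite{ruskov2005,brunelli2020}. The closest work to ours is that of Sabbagh \emph{et al.}~\cite{sabbagh2026}, who took the angle of the measured quadratures as the control. For an isotropic measurement frame, they proved that the steady purity $p_\infty(W)$ under uniform rotation increases with the relative rate $W$, toward a limit $p_{\rm fr}$ that is also the best value among fast sinusoidal protocols. They showed that fast rotation satisfies the Pontryagin conditions of a relaxed problem, and pointed out that this does not prove global optimality. Their comparison of protocols in an anisotropic frame is numerical, and they proposed finite modulation bandwidth as a direction for further work.

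The classical counterpart is sensor scheduling. Le Ny, Feron, and Dahleh~\cite{leny2011} bounded the performance of every schedule by averaging the inverse-covariance equation and applying Jensen's inequality, and they approached the bound by fast switching. Their argument requires process noise that does not depend on the schedule, which backaction rules out here. We instead use the linear action of a Riccati flow on a Grassmannian~\cite{shayman1986} to find variables whose time derivatives do not contain the control, in the spirit of Goh's transformation~\cite{goh1966}. These serve as storage functions, the standard certificates that steady operation is optimal on average~\cite{willems1972,angeli2012}.

We use the model of Ref.~\cite{sabbagh2026}. The oscillator $\hat H=\hbar\omega(\hat X^2+\hat P^2)/2$ is coupled to a thermal bath and monitored along
\begin{align}
\begin{bmatrix}\hat X_{\theta_t}\\ \hat P_{\theta_t}\end{bmatrix}
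=e^{\theta_tJ}D_s\begin{bmatrix}\hat X\\ \hat P\end{bmatrix},
\qquad
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},
\qquad D_s=\diag(e^s,e^{-s}).
\end{align}
The two detectors have strengths $k_1,k_2\ge0$ and efficiencies $\eta_1,\eta_2\in[0,1]$, and $s$ is the anisotropy of the frame. The initial state is thermal. Section~\ref{sec:model} sets up the dynamics and recalls the detector assumptions~\eqref{eq:A} of Ref.~\cite{sabbagh2026}. We then obtain three results.

\textit{i) Finite-rate protocols (Sec.~\ref{sec:rate}).} For $s=0$ and under~\eqref{eq:A}, every absolutely continuous protocol with finite $W_T$ obeys
\begin{align}
\frac1T\int_0^Tp_t^2\,\dd t\le p_\infty(W_T)^2+O(1/T),
\qquad
W_T^2:=\frac1T\int_0^T(\omega-\dot\theta_t)^2\,\dd t,
\label{eq:intro}
\end{align}
where $p_t$ is the purity. The curve computed in Ref.~\cite{sabbagh2026} for uniform rotation is therefore the exact trade-off between rotation rate and long-run purity.

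\textit{ii) Unrestricted protocols (Sec.~\ref{sec:free}).} For $s=0$ and arbitrary detectors, the fast-rotation limit is at least as pure as every protocol at every time if and only if
\begin{align}
|\eta_1k_1-\eta_2k_2|\ \ge\ \max(p_{\rm th},p_{\rm fr})^2\,|k_1-k_2|,
\label{eq:criterion}
\end{align}
where $p_{\rm th}$ is the thermal purity. Assumption~\eqref{eq:A} implies this condition.

\textit{iii) Anisotropic frames (Sec.~\ref{sec:aniso}).} For any $s$ and under~\eqref{eq:A}, we bound the long-run purity of all protocols explicitly. We also give a sufficient condition for the best vibrational protocol to be globally optimal in the long run, and verify it in several regimes. We do not determine the optimum when this condition fails.

Section~\ref{sec:outlook} discusses control timescales and open cases. All proofs are in the Appendix.

\section{Conditional Gaussian dynamics}\label{sec:model}

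\subsection{Covariance and purity}

Let the bath have decay rate $\kappa>0$ and occupation $\bar n$, and put $\sth=\bar n+1/2$ and $p_{\rm th}=1/(2\sth)$. For a symmetric $2\times2$ matrix $A$, write $A^\sharp:=JAJ^\top$ for its adjugate. The conditional covariance satisfies~\cite{sabbagh2026}
\begin{align}
\dot\Sigma_t=\omega[\Sigma_t,J]+2\kappa(\sth I-\Sigma_t)+K_{\theta_t}-\Sigma_tR_{\theta_t}\Sigma_t,
\qquad \Sigma_0=\sth I,
\label{eq:RDE}
\end{align}
where, with $U_\theta=D_se^{-\theta J}$,
\begin{align}
R_\theta=U_\theta RU_\theta^\top,\quad
K_\theta=(U_\theta KU_\theta^\top)^\sharp,\quad
R=\diag(\eta_1k_1,\eta_2k_2),\quad
K=\tfrac14\diag(k_1,k_2).
\end{align}
A \emph{protocol} is any measurable function $\theta_t$. If the angle is chosen by causal feedback, Eq.~\eqref{eq:RDE} holds along each measurement record, and so do our bounds.

The purity is $p_t=1/(2\sqrt{d_t})$, where $d_t:=\det\Sigma_t$. Writing $\avg f:=T^{-1}\int_0^Tf_t\,\dd t$, we measure performance by
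\begin{align}
p_{\rm rms}(T):=\avg{p^2}^{1/2}.
\end{align}
An upper bound on $p_{\rm rms}$ also bounds the arithmetic mean $\avg p$ and the geometric mean $\exp\avg{\ln p}$ used in Ref.~\cite{sabbagh2026}. We abbreviate
\begin{align}
r_\pm:=\frac{\eta_1k_1\pm\eta_2k_2}{2},\qquad
q_+:=2\kappa\sth+\frac{k_1+k_2}{8},\qquad
q_-:=\frac{k_1-k_2}{8}.
\end{align}
The angle has no effect if the detectors are identical. Apart from that case, and up to relabeling, the standing assumptions of Ref.~\cite{sabbagh2026} read
\begin{align}
k_1\ge k_2,\qquad \eta_1\ge\eta_2,\qquad r_->0,\qquad
\eta_{\rm eff}:=\frac{\eta_1k_1+\eta_2k_2}{k_1+k_2}>p_{\rm th}^2 .
\tag{A}\label{eq:A}
\end{align}
They allow a single detector, $k_2=0$.

\subsection{Relaxed controls}\label{sec:relaxed}

Both $R_\theta$ and $K_\theta$ are affine in $u=(\cos2\theta,\sin2\theta)$. We denote their affine extensions to the closed unit disk $\mathcal D$ by $R_u$ and $K_u$. In particular,
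\begin{align}
R_u=D_s\begin{bmatrix}r_++r_-u_1&-r_-u_2\\-r_-u_2&r_+-r_-u_1\end{bmatrix}D_s .
\label{eq:Ru}
\end{align}
A \emph{relaxed control} is a measurable path in $\mathcal D$.

We use two standard facts. First, for constant $u$ the covariance converges to the unique positive definite equilibrium, because the drift is stable and the noise matrix is positive definite~\cite{anderson2007}. At that equilibrium, the eigenvalues of $\Gamma=\kappa I+\omega J+\Sigma R_u$ have positive real parts.

Second, suppose a smooth system has coefficients periodic in $\Omega t$, and its averaged solution converges to an exponentially stable equilibrium. Then, as $\Omega\to\infty$, the exact solution approaches the averaged one uniformly on $t\ge0$~\cite[Sec.~5.5]{sanders2007}. Every constant $u\in\mathcal D$ is thus a limit of vibrational protocols~\cite{sabbagh2026},
\begin{align}
\theta_t=a\sin\Omega t+\theta_0,\qquad u=J_0(2a)(\cos2\theta_0,\sin2\theta_0),
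\label{eq:vib}
\end{align}
where $J_0$ is the Bessel function. Fast uniform rotation gives $u=0$.

\subsection{Separating the angle from the noise}

If $r_-\ne0$, there is a unique decomposition
\begin{align}
K=\delta R+bI,\qquad
\delta=\frac{q_-}{r_-},\qquad
b=\frac{k_1k_2(\eta_1-\eta_2)}{8r_-}.
\end{align}
The total noise $2\kappa\sth I+K_u$ then equals $E+\delta R_u^\sharp$, where
\begin{align}
E:=2\kappa\sth I+bD_s^{-2}
\end{align}
does not depend on the control.

On symmetric matrices we use the bilinear form $A\cdot B:=\frac12\tr(AB^\sharp)$. It is symmetric and satisfies $A\cdot A=\det A$ and $A\cdot[B,J]=-[A,J]\cdot B$. Its signature is $(1,2)$, and $A\cdot B>0$ if $A>0$ and $0\ne B\ge0$. We set
\begin{align}
\epsilon:=E\cdot D_s^{-2}=2\kappa\sth\cosh2s+b.
\end{align}
For $s=0$, this gives $E=\epsilon I$ and $\epsilon=q_+-\delta r_+$. The following identities underlie all three results and are proved in Appendix~\ref{app:basic}.

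\begin{proposition}\label{prop:basic}
Let $r_-\neq0$, and define $\lambda_t:=2\kappa+\tr(\Sigma_tR_{u_t})$ and $\nabla:=\dd/\dd t+\lambda_t$. For every relaxed control,
\begin{align}
\nabla\Sigma&=\omega[\Sigma,J]+E+(d+\delta)R_u^\sharp,
&
\nabla(d-\delta)&=2E\cdot\Sigma-2\kappa(d+\delta).
\label{eq:linear}
\end{align}
Under~\eqref{eq:A}, one has $b\ge0$ and $0\le\delta<\sth^2$, and $\Sigma_t$ stays in a compact subset of $\{\Sigma>0:\det\Sigma>\delta\}$ that does not depend on the control.
\end{proposition}

The rate $\lambda_t$ depends on the angle, but it cancels from the derivative of any ratio, since $\frac{\dd}{\dd t}(f/g)=(g\nabla f-f\nabla g)/g^2$.

\section{Finite-rate protocols}\label{sec:rate}

Let $s=0$. We first recall the solution for uniform rotation at relative rate $W=|\omega-\dot\theta|$~\cite[Sec.~III]{sabbagh2026}. With $Q=K^\sharp+2\kappa\sth I$, define
\begin{align}
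S&=2\kappa^2+\tr(RQ)-2W^2,\nonumber\\
P&=(\kappa^2+W^2)^2+\kappa^2\tr(RQ)+W^2\tr(RQ^\sharp)+\det(RQ).
\label{eq:SP}
\end{align}
Under~\eqref{eq:A}, the rate $\lambda_t$ converges to $\tau(W):=(S+2\sqrt P)^{1/2}$, and the purity converges to $p_\infty(W)$, where
\begin{align}
4p_\infty(W)^2=\frac{\tau^2+2\kappa\tau-2\epsilon r_+}{2\epsilon q_++\delta(\tau^2-2\kappa\tau)}.
\label{eq:pinf}
\end{align}
The relaxation rate is $r(W)=\tau-[\max(S-2\sqrt P,0)]^{1/2}$. The purity $p_\infty$ is strictly increasing, and the limits of $\tau$ and $p_\infty$ as $W\to\infty$ are
\begin{align}
\tfr=2\sqrt{\kappa^2+r_+q_+},\qquad p_{\rm fr}=\frac{\tfr+2\kappa}{4q_+}.
\label{eq:fr}
\end{align}

For a general protocol, an infinitesimal perturbation $\Delta$ of $\Sigma_0$ evolves into $\Psi_t\Delta\Psi_t^\top$, where $\dot\Psi_t=-(\kappa I+\omega J+\Sigma_tR_{\theta_t})\Psi_t$ and $\Psi_0=I$. We define its relaxation rate by $r_T:=-(2/T)\ln\|\Psi_T\|$, using the operator norm. For uniform rotation, $r_T\to r(W)$.

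\begin{theorem}\label{thm:rate}
Assume $s=0$ and~\eqref{eq:A}. There is a constant $c_0$, depending only on the bath and the detectors, with the following property. For every $T>0$ and every absolutely continuous protocol with $W_T=\avg{(\omega-\dot\theta)^2}^{1/2}<\infty$,
\begin{align}
p_{\rm rms}(T)\le p_\infty(W_T)+\frac{c_0}{T},
\qquad
r_T\le\tau(W_T)+\frac{c_0}{T}.
\end{align}
As $T\to\infty$, uniform rotation at relative rate $W$ attains the first bound for every $W\ge0$. It attains the second for every $W\ge r_-\epsilon/\tfr$.
\end{theorem}

The proof is in Appendix~\ref{app:rate}. The theorem constrains only the mean square of the rate. It therefore covers bursts of rapid motion, sinusoidal modulation at finite frequency, and any smoothed implementation of greedy control.

Two consequences follow from the monotonicity of $p_\infty$. Under the speed limit $|\omega-\dot\theta_t|\le W$, the best long-run purity is $p_\infty(W)$. Under the laboratory-frame budget $\avg{\dot\theta^2}^{1/2}\le\Omega$, the triangle inequality gives $W_T\le\omega+\Omega$. The best long-run purity is then $p_\infty(\omega+\Omega)$, and the counter-rotation $\theta_t=-\Omega t$ attains it.

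\section{Unrestricted protocols}\label{sec:free}

We keep $s=0$, but drop both the rate constraint and assumption~\eqref{eq:A}. In the fast-rotation limit the covariance is $\sigma_tI$, where
\begin{align}
\dot\sigma_t=q_+-2\kappa\sigma_t-r_+\sigma_t^2,\qquad \sigma_0=\sth .
\label{eq:sigma}
\end{align}
This solution moves monotonically toward $\sigma_{\rm fr}:=1/(2p_{\rm fr})$, with $p_{\rm fr}$ given by Eq.~\eqref{eq:fr}.

\begin{theorem}\label{thm:free}
Let $s=0$, with arbitrary detector strengths and efficiencies. The inequality
\begin{align}
p_t\le\frac1{2\sigma_t}
\label{eq:pointwise}
\end{align}
holds for all protocols and all $t\ge0$ if and only if condition~\eqref{eq:criterion} holds. In particular, it holds under~\eqref{eq:A}.
\end{theorem}

The proof is in Appendix~\ref{app:free}. Fast rotation approaches the right side of Eq.~\eqref{eq:pointwise} uniformly in time. Hence, under~\eqref{eq:criterion}, the isotropic variational problem of Ref.~\cite{sabbagh2026} has the value
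\begin{align}
\inf_{\theta(\cdot)}\int_0^T\ln\det\Sigma_t\,\dd t=2\int_0^T\ln\sigma_t\,\dd t
\qquad\text{for every }T>0.
\end{align}
The singular extremal found there is thus a global minimizer of the relaxed problem. The same trajectory maximizes the terminal purity and minimizes the time needed to reach any attainable purity above $p_{\rm th}$. When~\eqref{eq:criterion} fails, the proof shows how to exceed Eq.~\eqref{eq:pointwise}: rotate rapidly up to a suitable time, then briefly lock the detectors to the oscillator.

\section{Impact of anisotropy}\label{sec:aniso}

For $s\neq0$, the center of $\mathcal D$ need not be the best constant control~\cite{sabbagh2026}. Let $u^\star\in\mathcal D$ maximize the steady purity, and write $p^\star$, $\Sigma_\star$, $R_\star$, and $\Gamma_\star$ for the corresponding quantities. The best long-run performance of any protocol is
\begin{align}
p_{\rm opt}:=\sup_{\theta(\cdot)}\ \limsup_{T\to\infty}\ p_{\rm rms}(T).
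\end{align}
The vibrational protocols~\eqref{eq:vib} show that $p_{\rm opt}\ge p^\star$. Throughout this section we assume~\eqref{eq:A} and bound $p_{\rm opt}$ from above.

\subsection{A ceiling and a test for optimality}

For $\epsilon<\beta<\epsilon+\sqrt{\det E-4\kappa^2\delta}$, define
\begin{align}
f_\beta(z):=r_+(1+2\delta z)+\epsilon z-\beta(z+\delta z^2)+\frac{\omega^2\sinh^22s}{\beta}
+\frac{\beta\kappa^2(1+2\delta z)^2}{\det E-(\beta-\epsilon)^2}.
\end{align}
This polynomial has degree at most two. It is concave, positive at $z=0$, and tends to $-\infty$ as $z\to\infty$. Let $z_\beta$ be its unique positive root, and put
\begin{align}
p_\beta:=\frac12\sqrt{\frac{z_\beta}{1+\delta z_\beta}}.
\end{align}
We also define the \emph{sensitivity matrix}
\begin{align}
C_\star:=\Sigma_\star\Pi\Sigma_\star-\delta\,\Pi^\sharp,
\qquad\text{where}\quad
\Gamma_\star^\top\Pi+\Pi\Gamma_\star=\Sigma_\star^{-1}.
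\end{align}
It is the gradient of the steady value of $-\ln\det\Sigma$ with respect to the information matrix, when an increment $R'$ carries the backaction $\delta R'^\sharp$. Thus $C_\star\ge0$ says that, to first order, no additional measurement of this kind lowers the steady purity.

\begin{theorem}\label{thm:aniso}
Assume~\eqref{eq:A}, and let $s$ be arbitrary. The error terms below are uniform over protocols.
\begin{enumerate}
\item[(i)] For each $\beta$ in the stated interval, every protocol satisfies $p_{\rm rms}(T)\le p_\beta+O(1/T)$.
\item[(ii)] If $C_\star\ge0$, every protocol satisfies $p_{\rm rms}(T)\le p^\star+O(1/T)$. Consequently, $p_{\rm opt}=p^\star$.
\item[(iii)] One has $C_\star>0$ in each of the following cases:
\begin{enumerate}
\item[(a)] $|u^\star|<1$, which holds for all sufficiently small $|s|$. In this case $p_{\rm opt}=p^\star=\min_\beta p_\beta$.
\item[(b)] $k_1=k_2$.
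\item[(c)] $k_2=0$, or else $\eta_1=\eta_2$ and $k_2e^{4|s|}\le k_1$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:aniso}. The unit circle consists of fixed angles, so case (a) has a simple reading. If vibration improves on the best fixed angle at all, then no protocol improves on optimized fast vibration in the long run.

\subsection{Comparison with numerical optima}

Table~\ref{tab:bench} evaluates the ceiling at the three anisotropic benchmarks of Ref.~\cite{sabbagh2026}. It agrees to five decimals with the vibrational optima reported there, each of which lies inside the disk. To that precision, those values are the long-run optima over all protocols. No proof depends on this table.

\begin{table}[h]
\caption{The ceiling $p_\beta$ and the numerical optimum $p^\star$ of Ref.~\cite{sabbagh2026}, for $s=1$, $\omega=1$, $\bar n=14.5$, $k_1=20$, $k_2=0.1$, $\eta_1=0.85$, and $\eta_2=0.80$.}
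\label{tab:bench}
\begin{ruledtabular}
\begin{tabular}{cccc}
$\kappa$&$\beta$&$p_\beta$ (all protocols)&$p^\star$ (vibrational)\\
\hline
$0.05$&$7.063$&$0.64847$&$0.64847$\\
$2.5$&$346.3$&$0.18322$&$0.18322$\\
$12$&$1626$&$0.10538$&$0.10538$
\end{tabular}
\end{ruledtabular}
\end{table}

\section{Control timescales and conclusions}\label{sec:outlook}

\emph{Control timescales.} For $s=0$ and under~\eqref{eq:A}, Eq.~\eqref{eq:factor} below gives
\begin{align}
\tfr^2-\tau^2=\frac{4r_-^2(\epsilon^2+\delta\tau^2)}{\tau^2+4W^2}.
\end{align}
The right side of Eq.~\eqref{eq:pinf} has positive derivative in $\tau$, so $p_{\rm fr}-p_\infty(W)$ is of exact order $W^{-2}$. By Theorem~\ref{thm:rate}, keeping the long-run purity within a small margin $\Delta p$ of $p_{\rm fr}$ requires a root-mean-square rate of order $(\Delta p)^{-1/2}$, whatever the waveform.

\emph{Conclusions.} Under~\eqref{eq:A}, the isotropic problem has the same answer at every rate budget: uniform rotation maximizes the long-run purity. Without a rate constraint, its fast limit is optimal at every instant. Feedback on the measurement record improves neither result.

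The anisotropic problem is not completely solved. Theorem~\ref{thm:aniso} leaves open the case in which every best constant control is a fixed angle with indefinite $C_\star$. This requires two active detectors of unequal strength, and there we have only $p^\star\le p_{\rm opt}\le\inf_\beta p_\beta$. The finite-rate trade-off and the exact finite-horizon optimum for $s\ne0$ also remain open.

\appendix*
\section{Proofs}

Differential equations hold almost everywhere in time. We use repeatedly that $\avg{\dot f}=O(1/T)$ when $f$ is absolutely continuous and bounded independently of the control. We may take $T\ge1/\kappa$, since shorter horizons can be absorbed into the constants.

\subsection{Proposition~\ref{prop:basic}}\label{app:basic}

The Cayley--Hamilton theorem gives $\Sigma R_u\Sigma=\tr(\Sigma R_u)\Sigma-d\,R_u^\sharp$. Inserting this into Eq.~\eqref{eq:RDE} yields the first identity. Since $\Sigma\cdot[\Sigma,J]=0$ and $2\Sigma\cdot R_u^\sharp=\lambda-2\kappa$,
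\begin{align*}
\dot d=2\Sigma\cdot\dot\Sigma=2E\cdot\Sigma+(d+\delta)(\lambda-2\kappa)-2\lambda d,
\end{align*}
which is the second identity.

Under~\eqref{eq:A}, the formulas for $\delta$ and $b$ show that both are nonnegative. The trace of $K=\delta R+bI$ gives $\delta\le1/(4\eta_{\rm eff})<\sth^2$. The Riccati flow preserves positive definiteness, and $\tr\dot\Sigma\le\mathrm{const}-2\kappa\tr\Sigma$. Hence $\Sigma$ and $\lambda$ are bounded independently of the control.

Put $\xi=d-\delta$, so that $\xi_0>0$. We have $E\cdot\Sigma\ge\kappa\sth\tr\Sigma\ge2\kappa\sth\sqrt d$. As long as $\xi>0$, it follows that
\begin{align*}
\dot\xi\ge4\kappa(\sth\sqrt d-\delta)-(2\kappa+\lambda)\xi
\ge4\kappa(\sth-\sqrt\delta)\sqrt\xi-(2\kappa+\lambda)\xi .
\end{align*}
The right side is positive when $\xi$ is below a fixed threshold. Thus $\xi$ stays bounded away from zero. \hfill$\blacksquare$

\subsection{Theorem~\ref{thm:rate}}\label{app:rate}

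We construct a function $\mu$ of the covariance that equals $\lambda$ in a steady state. We then bound $\avg{\mu^2}$ in terms of $W:=W_T$, and the purity in terms of $\avg{\mu^2}$.

\emph{Step 1: the variable $\mu$.} Write
\begin{align*}
e^{\theta J}\Sigma e^{-\theta J}=\begin{bmatrix}h-x&y\\y&h+x\end{bmatrix},
\qquad w=\omega-\dot\theta,\qquad \xi=d-\delta,\qquad\chi=d+\delta .
\end{align*}
Then $x^2+y^2=h^2-d$, and Eq.~\eqref{eq:linear} gives
\begin{align}
\nabla h=\epsilon+r_+\chi,\qquad
\nabla\xi=2\epsilon h-2\kappa\chi,\qquad
\nabla x=r_-\chi-2wy .
\label{eq:frame}
\end{align}
Set $\epsilon'=\epsilon+2\delta r_+$ and $c=\epsilon'^2+4\kappa^2\delta=\epsilon^2+\delta\tfr^2$, and define
\begin{align*}
L:=\frac{\epsilon'\xi+4\kappa\delta h}{c\,\epsilon}>0.
\end{align*}
Using Eq.~\eqref{eq:frame} and $\chi-\xi=2\delta$, we find
\begin{align*}
\nabla L=\frac2c(\epsilon'h-\kappa\xi),\qquad
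\nabla^2L=\frac2c\left[\epsilon\epsilon'+(\epsilon'r_++2\kappa^2)\chi-2\kappa\epsilon h\right].
\end{align*}
Let $\mu=\nabla L/L$ and $V=\nabla^2L/L$, so that $V=\dot\mu+\mu^2$. By Proposition~\ref{prop:basic}, the quantities $x$, $y$, $L^{\pm1}$, $\mu$, and $V$ are bounded independently of the protocol. Substitution verifies the inverse relations
\begin{align}
\frac\chi L&=\epsilon^2+\delta V,&
\frac\xi L&=\epsilon\epsilon'-2\kappa\delta\mu,&
\frac{2h}L&=\epsilon'\mu+2\kappa\epsilon,&
\frac2L&=V+2\kappa\mu-2\epsilon r_+ .
\label{eq:inverse}
\end{align}
Initially $\mu>0$, because $\epsilon'\ge2\kappa\sth$. The last relation gives $\dot\mu>-\mu(\mu+2\kappa)$, so $\mu$ remains positive.

The second and third relations give $\xi^2+4\delta h^2=cL^2(\epsilon^2+\delta\mu^2)$. Combining this with $4\delta(h^2-d)=\xi^2+4\delta h^2-\chi^2$ and dividing by $\delta$, we obtain
\begin{align}
\frac{4(x^2+y^2)}{L^2}=\epsilon^2(\tfr^2+\mu^2-2V)+\delta(\tfr^2\mu^2-V^2).
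\label{eq:squeeze}
\end{align}
This algebraic identity extends to $\delta=0$ by continuity.

\emph{Step 2: the mean square of $\mu$.} Put $m=\avg{\mu^2}$. Then $\avg V=m+O(1/T)$ and $\avg{V^2}\ge\avg V^2$. Averaging Eq.~\eqref{eq:squeeze} gives
\begin{align*}
4\avg{(x^2+y^2)/L^2}\le(\epsilon^2+\delta m)(\tfr^2-m)+O(1/T).
\end{align*}
On the other hand, Eqs.~\eqref{eq:frame} and \eqref{eq:inverse} give
\begin{align*}
\frac{\dd}{\dd t}\frac xL=r_-(\epsilon^2+\delta V)-\frac{\mu x+2wy}{L}.
\end{align*}
Averaging this identity and applying the Cauchy--Schwarz inequality yields
\begin{align*}
\left[r_-(\epsilon^2+\delta m)+O(1/T)\right]^2\le(m+4W^2)\,\avg{(x^2+y^2)/L^2}.
\end{align*}
We combine the two estimates and divide by $\epsilon^2+\delta m$. The result is
\begin{align*}
F(m):=(m+4W^2)(m-\tfr^2)+4r_-^2(\epsilon^2+\delta m)\le(\kappa^2+W^2)\,O(1/T),
\end{align*}
with a constant that does not depend on $W$.

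Since $R=\diag(r_++r_-,r_+-r_-)$ and $Q=\diag(q_+-q_-,q_++q_-)$, Eq.~\eqref{eq:SP} gives
\begin{align*}
2S=\tfr^2-4\delta r_-^2-4W^2,\qquad S^2-4P=4r_-^2\epsilon^2-4W^2\tfr^2.
\end{align*}
Therefore, with $\tau=\tau(W)$,
\begin{align}
F(m)=(m-S)^2-4P=(m-\tau^2)(m-\tau^2+4\sqrt P).
\label{eq:factor}
\end{align}
If $m\ge\tau^2$, the last factor is at least $4(\kappa^2+W^2)$. In all cases, and uniformly in $W$,
\begin{align}
\avg{\mu^2}\le\tau^2+O(1/T).
\label{eq:mu2}
\end{align}

\emph{Step 3: the purity.} From $2d=\xi+\chi$ and Eq.~\eqref{eq:inverse},
\begin{align*}
4p^2=\Phi(\mu,V):=\frac{V+2\kappa\mu-2\epsilon r_+}{2\epsilon q_++\delta(V-2\kappa\mu)},
\qquad
\partial_V\Phi=\frac{2(\epsilon\epsilon'-2\kappa\delta\mu)}{[2\epsilon q_++\delta(V-2\kappa\mu)]^2}.
\end{align*}
The numerator of $\partial_V\Phi$ is $2\xi/L>0$. Hence $\Phi$ is concave in $V$ on the interval where its denominator is positive. At the actual value of $V$, that denominator is $2d/L>0$. At $V=\mu^2$ it is
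\begin{align*}
N(\mu):=2\epsilon q_++\delta(\mu^2-2\kappa\mu)\ge8\kappa^2\sth^2-\delta\kappa^2>0 .
\end{align*}
Concavity now gives $4p^2\le\Phi(\mu,\mu^2)+\partial_V\Phi(\mu,\mu^2)\,\dot\mu$. The last term is the time derivative of a smooth function of the bounded variable $\mu$. Thus
\begin{align}
4\avg{p^2}\le\avg{\Phi(\mu,\mu^2)}+O(1/T).
\label{eq:p2}
\end{align}

In the steady state of uniform rotation at rate $W$, we have $\mu=\lambda=\tau\ge2\kappa$ and $V=\tau^2$. So $\phi:=\Phi(\tau,\tau^2)$ equals $4p_\infty(W)^2$, which recovers Eq.~\eqref{eq:pinf}. Proposition~\ref{prop:basic} gives $0\le\delta\phi<1$. Since $2\tau(\mu-\tau)\le\mu^2-\tau^2$,
\begin{align*}
N(\mu)[\Phi(\mu,\mu^2)-\phi]
=(1-\delta\phi)(\mu^2-\tau^2)+2\kappa(1+\delta\phi)(\mu-\tau)\le G(\mu^2-\tau^2),
\end{align*}
where $G=1-\delta\phi+\kappa(1+\delta\phi)/\tau\in(0,2)$. Because $\mu>0$ and $\tau\ge2\kappa$,
\begin{align*}
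(\mu^2-\tau^2)[N(\mu)-N(\tau)]=\delta(\mu-\tau)^2(\mu+\tau)(\mu+\tau-2\kappa)\ge0 .
\end{align*}
It follows that $\Phi(\mu,\mu^2)\le\phi+G(\mu^2-\tau^2)/N(\tau)$. With Eqs.~\eqref{eq:mu2} and \eqref{eq:p2}, this proves Eq.~\eqref{eq:intro}. Taking square roots gives the first bound, since $p_\infty(W)\ge p_\infty(0)>0$.

\emph{Step 4: the relaxation rate.} We have $\|\Psi_T\|^2\ge\det\Psi_T=e^{-T\avg\lambda}$ and $\lambda=\mu-\dot L/L$. By Eq.~\eqref{eq:mu2},
\begin{align*}
r_T\le\avg\lambda=\avg\mu+O(1/T)\le\tau+O(1/T).
\end{align*}
Under uniform rotation, $p_t\to p_\infty(W)$ and $r_T\to r(W)$. Finally, $r(W)=\tau$ exactly when $S^2-4P\le0$, that is, when $W\ge r_-\epsilon/\tfr$. \hfill$\blacksquare$

\subsection{Theorem~\ref{thm:free}}\label{app:free}

Let $\sigma_{\min}=\inf_t\sigma_t=\min(\sth,\sigma_{\rm fr})$. Condition~\eqref{eq:criterion} is equivalent to $|q_-|\le|r_-|\sigma_{\min}^2$. Under~\eqref{eq:A}, it follows from Proposition~\ref{prop:basic} applied to $u=0$.

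\emph{Sufficiency.} If $r_-=0$, then $q_-=0$ and every protocol gives $\Sigma_t=\sigma_tI$. Otherwise we may assume $|\delta|<\sigma_{\min}^2$. The case of equality follows by continuous dependence on $q_-$ at fixed $q_+$ and $r_\pm$, because $\sigma_t$ does not depend on $q_-$.

With $h=\frac12\tr\Sigma$, define
\begin{align*}
B:=\sigma(d-\delta)-(\sigma^2-\delta)h=\sigma(d-\sigma^2)-(\sigma^2-\delta)(h-\sigma).
\end{align*}
Then $B_0=0$, and $h\ge\sqrt d$ implies
\begin{align}
B\le(\sqrt d-\sigma)(\sigma\sqrt d+\delta).
\label{eq:Bupper}
\end{align}
Equations~\eqref{eq:linear} and \eqref{eq:sigma} give
\begin{align*}
\nabla B&=\sigma[2\epsilon h-2\kappa(d+\delta)]-(\sigma^2-\delta)(q_++r_+d)+\dot\sigma(d-\delta-2\sigma h)\\
&=2\sigma(\epsilon-\dot\sigma)(h-\sigma)+(2\dot\sigma-\epsilon)(d-\sigma^2)\\
&=\frac{2\dot\sigma-\epsilon}{\sigma}B+\frac M\sigma(h-\sigma),
\end{align*}
where $M=(q_++\delta r_+)(\sigma^2-\delta)+4\kappa\delta\sigma$.

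If $\delta\ge0$, then $M\ge0$ term by term. If $\delta<0$, then
\begin{align*}
q_++\delta r_+\ge q_+-r_+\sigma_{\rm fr}^2=2\kappa\sigma_{\rm fr}\ge2\kappa\sqrt{|\delta|},
\qquad
\sigma^2-\delta\ge2\sigma\sqrt{|\delta|},
\end{align*}
and again $M\ge0$.

Consider an interval $[0,t_1]$ on which $\sigma\sqrt d+\delta>0$. By Eq.~\eqref{eq:Bupper},
\begin{align*}
h-\sigma\ge\sqrt d-\sigma\ge\frac{B}{\sigma\sqrt d+\delta}.
\end{align*}
Hence $\dot B\ge a_tB$ for a bounded function $a_t$. Gr\"onwall's inequality gives $B\ge0$, and so $\sqrt d\ge\sigma$ on the interval. In particular, $\sigma\sqrt d+\delta\ge\sigma_{\min}^2-|\delta|$ there. This continuous quantity is positive initially and therefore never reaches zero. Thus $\sqrt{d_t}\ge\sigma_t$ for all $t$, which is Eq.~\eqref{eq:pointwise}.

\emph{Necessity.} If~\eqref{eq:criterion} fails, choose $t_0\ge0$ with $|q_-|>|r_-|\sigma_{t_0}^2$. Use $u=0$ until $t_0$, and $\theta_t=\omega t$ afterward. For $t\ge t_0$, the covariance in the detector frame is $\diag(h-x,h+x)$, where
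\begin{align*}
\dot h&=q_+-2\kappa h-r_+(h^2+x^2)+2r_-hx,\\
\dot x&=q_--2\kappa x+r_-(h^2+x^2)-2r_+hx.
\end{align*}
Put $t'=t-t_0$ and $v=q_-+r_-\sigma_{t_0}^2$. Then $x=vt'+O(t'^2)$ and $h-\sigma_t=r_-\sigma_{t_0}vt'^2+O(t'^3)$. Therefore
\begin{align*}
d_t-\sigma_t^2=(r_-^2\sigma_{t_0}^4-q_-^2)\,t'^2+O(t'^3),
\end{align*}
which is negative for small $t'>0$. This strict inequality persists when $u=0$ is replaced by sufficiently fast rotation. \hfill$\blacksquare$

\subsection{Theorem~\ref{thm:aniso}}\label{app:aniso}

Put $z=1/(d-\delta)$, $Y=z\Sigma$, and $g=1+2\delta z$. The map $\Sigma\mapsto Y$ is a diffeomorphism from $\{\Sigma>0:d>\delta\}$ onto $\{Y>0\}$, and $z>0$ is recovered from
\begin{align}
Y\cdot Y=z+\delta z^2 .
\label{eq:surface}
\end{align}
Equation~\eqref{eq:linear} becomes
\begin{align}
\dot Y=\omega[Y,J]+zE+gR_u^\sharp-(2E\cdot Y-2\kappa g)Y .
\label{eq:Y}
\end{align}
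The function $4p^2=z/(1+\delta z)$ is increasing and concave. By Jensen's inequality, it suffices to bound $\avg z$.

For a symmetric matrix $C$, set $\zeta=C\cdot Y$, $\epsilon_C=C\cdot E$, and $r_C=\max_{u\in\mathcal D}C\cdot R_u^\sharp$. Under every relaxed control,
\begin{align}
\dot\zeta\le\mathcal F(Y,z):=g(r_C+2\kappa\zeta)+\epsilon_Cz-\omega[C,J]\cdot Y-2\zeta\,E\cdot Y .
\label{eq:F}
\end{align}
When $C>0$ and $\det C=1$, we decompose symmetric matrices as $A=(C\cdot A)C+A_\perp$. On the orthogonal complement of $C$, the expression $|A_\perp|^2:=-A_\perp\cdot A_\perp$ is a squared Euclidean norm. In particular, $|E_\perp|^2=\epsilon_C^2-\det E$. Note also that $\det E\ge4\kappa^2\sth^2>4\kappa^2\delta$.

\emph{Part (i).} Take $C=D_s^{-2}$. Then $\epsilon_C=\epsilon$, and Eq.~\eqref{eq:Ru} gives $C\cdot R_u^\sharp=r_+$ for every $u$. The matrix $[C,J]$ is off-diagonal, so it is orthogonal to $C$ and to $E_\perp$. Its norm is $2|\sinh2s|$. Adding a multiple of the constraint~\eqref{eq:surface} gives
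\begin{align}
\mathcal F+\beta(Y\cdot Y-z-\delta z^2)
={}&r_+g+\epsilon z-\beta(z+\delta z^2)+2\kappa g\zeta-(2\epsilon-\beta)\zeta^2\nonumber\\
&-(\omega[C,J]+2\zeta E_\perp)\cdot Y_\perp-\beta|Y_\perp|^2 .
\label{eq:lagr}
\end{align}
The maximum of the second line over $Y_\perp$ is $(\omega^2\sinh^22s+\zeta^2|E_\perp|^2)/\beta$. The terms containing $\zeta$ then combine to
\begin{align}
2\kappa g\zeta-\frac{\Theta}{\beta}\zeta^2,\qquad\Theta:=\det E-(\beta-\epsilon)^2>0 .
\label{eq:zetaterms}
\end{align}
Their maximum is $\beta\kappa^2g^2/\Theta$. So the maximum of Eq.~\eqref{eq:lagr} over all symmetric $Y$ is $f_\beta(z)$. Hence
\begin{align*}
\dot\zeta\le f_\beta(z)\le f_\beta'(z_\beta)(z-z_\beta),\qquad f_\beta'(z_\beta)<0.
\end{align*}
Since $\zeta$ is bounded, averaging gives $\avg z\le z_\beta+O(1/T)$.

\emph{Optimality conditions.} From now on $C=C_\star$, and a star marks values at the optimal steady state. We do not yet assume $C\ge0$. Since $\Pi>0$,
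\begin{align}
\zeta_\star=\tfrac12z_\star(d_\star-\delta)\tr(\Pi\Sigma_\star)>0 .
\label{eq:zetapos}
\end{align}
Perturb $R_\star$ in an arbitrary symmetric direction $R'$, holding $E$ and $\delta$ fixed. By the implicit function theorem the equilibrium moves smoothly, with derivative determined by
\begin{align*}
\Gamma_\star\Sigma'+\Sigma'\Gamma_\star^\top=\delta R'^\sharp-\Sigma_\star R'\Sigma_\star.
\end{align*}
Taking the trace against $\Pi$ gives $(\ln d)'=-\tr(CR')$. With $\varrho^2:=Y_\star\cdot Y_\star=z_\star^2d_\star$, this reads $z'=2\varrho^2\,C\cdot R'^\sharp$. Optimality of $u^\star$ on the convex set $\mathcal D$ implies
\begin{align}
\tr[C(R_u-R_\star)]\le0\qquad\text{for all }u\in\mathcal D .
\label{eq:KKT}
\end{align}
Thus $r_C=C\cdot R_\star^\sharp$. The function $\mathcal F$ is therefore $\dot\zeta$ under the control $u^\star$, and $\mathcal F(Y_\star,z_\star)=0$.

Let $\mathcal L$ be the linearization of Eq.~\eqref{eq:Y} at $Y_\star$, with $u=u^\star$ and $z=z(Y)$. It is conjugate to $\Delta\mapsto-\Gamma_\star\Delta-\Delta\Gamma_\star^\top$, and hence invertible. The perturbed equilibrium obeys $\mathcal LY'=-g_\star R'^\sharp$, so $Y'$ ranges over all symmetric matrices. With $\alpha:=g_\star/(2\varrho^2)>0$, we get $C\cdot\mathcal LY'+\alpha z'=0$ for every $Y'$.

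This says that $\mathcal F+\alpha z$ is stationary at $(Y_\star,z_\star)$ on the surface~\eqref{eq:surface}. So there is a real multiplier $\beta$ for which the quadratic polynomial
\begin{align}
\mathcal F(Y,z)+\alpha(z-z_\star)+\beta(Y\cdot Y-z-\delta z^2)
\label{eq:poly}
\end{align}
vanishes, together with its gradient, at $(Y_\star,z_\star)$. Equation~\eqref{eq:linear} gives $2E\cdot Y_\star-2\kappa g_\star=\lambda_\star>0$, so the gradient conditions are
\begin{align}
\lambda_\star C+\omega[C,J]&=2\beta Y_\star-2\zeta_\star E,\label{eq:S1}\\
\beta g_\star&=\alpha+\epsilon_C+2\delta(r_C+2\kappa\zeta_\star).\label{eq:S2}
\end{align}
Put $\nu=\beta-\epsilon_C$. Pairing Eq.~\eqref{eq:S1} with $C$ gives
\begin{align}
\lambda_\star\det C=2\nu\zeta_\star .
\label{eq:nu}
\end{align}
Pairing it with $Y_\star$ and using $\mathcal F(Y_\star,z_\star)=0$ gives
\begin{align*}
2\beta\varrho^2=\lambda_\star\zeta_\star+g_\star(r_C+2\kappa\zeta_\star)+\epsilon_Cz_\star.
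\end{align*}
Subtract $2\delta$ times this identity from $g_\star$ times Eq.~\eqref{eq:S2}. Since $g_\star^2-4\delta\varrho^2=1$, the result is
\begin{align}
\alpha g_\star=\nu+2\delta\lambda_\star\zeta_\star .
\label{eq:alpha}
\end{align}

\emph{Part (ii).} Suppose $C\ge0$. Equations~\eqref{eq:zetapos}, \eqref{eq:nu}, and \eqref{eq:alpha} show that $C\ne0$ and $0\le\nu\le\alpha g_\star$. Let $\Delta$ denote the deviation from the starred value, and put $\mathcal Q=\Delta Y\cdot\Delta Y-\delta(\Delta z)^2$. The polynomial~\eqref{eq:poly} equals its quadratic part in these deviations. On the surface~\eqref{eq:surface}, therefore,
\begin{align}
\mathcal F+\alpha\Delta z=\nu\mathcal Q+\Big[\epsilon_C\mathcal Q-2\Delta\zeta\,(E\cdot\Delta Y-2\kappa\delta\,\Delta z)\Big].
\label{eq:taylor}
\end{align}

We first show that the bracket is nonpositive for all $\Delta Y$ and $\Delta z$. It is linear in $C$, so by scaling and continuity it suffices to treat $C>0$ with $\det C=1$. The bracket then equals
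\begin{align*}
-\epsilon_C\left[(\Delta\zeta)^2+|\Delta Y_\perp|^2+\delta(\Delta z)^2\right]-2\Delta\zeta\,E_\perp\cdot\Delta Y_\perp+4\kappa\delta\,\Delta\zeta\,\Delta z .
\end{align*}
Completing the squares in $\Delta Y_\perp$ and $\Delta z$ bounds it by $-(\Delta\zeta)^2(\det E-4\kappa^2\delta)/\epsilon_C\le0$.

Next we bound $\mathcal Q$. Let $\ell=\zeta/\zeta_\star>0$. The matrix $Y-\ell Y_\star=\Delta Y-(\ell-1)Y_\star$ is orthogonal to $C$. It cannot be definite, so its determinant is nonpositive. Equation~\eqref{eq:surface} gives $2Y_\star\cdot\Delta Y=g_\star\Delta z-\mathcal Q$. Expanding the determinant with this identity yields
\begin{align*}
\ell\mathcal Q\le(\ell-1)g_\star\Delta z-\delta(\Delta z)^2-(\ell-1)^2\varrho^2
\le(\ell-1)(g_\star-2\sqrt\delta\,\varrho)\,\Delta z .
\end{align*}
Define $\vartheta=\nu(g_\star-2\sqrt\delta\,\varrho)=\nu/(g_\star+2\sqrt\delta\,\varrho)$, which lies in $[0,\alpha]$. Equations~\eqref{eq:F} and \eqref{eq:taylor} now give
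\begin{align}
\dot\zeta\le-\psi(\zeta)\,(z-z_\star),\qquad
\psi(\zeta):=\alpha-\vartheta+\vartheta\,\frac{\zeta_\star}{\zeta}>0 .
\end{align}
By Proposition~\ref{prop:basic}, $\zeta_t$ stays in a fixed compact subset of $(0,\infty)$. Dividing by $\psi$ and integrating gives
\begin{align*}
\avg z-z_\star\le\frac1T\int_{\zeta_T}^{\zeta_0}\frac{\dd\zeta}{\psi(\zeta)}=O(1/T).
\end{align*}
Together with $p_{\rm opt}\ge p^\star$, this proves part (ii).

\emph{Part (iii)(a).} If $|u^\star|<1$, then Eq.~\eqref{eq:KKT} holds with equality. By Eq.~\eqref{eq:Ru}, the traceless part of $D_sCD_s$ vanishes. So $C$ is a multiple of $D_s^{-2}$, and the multiple is positive by Eq.~\eqref{eq:zetapos}.

Rescale $C$, $\alpha$, and $\beta$ by a common factor so that $C=D_s^{-2}$. Equation~\eqref{eq:nu} gives $\beta>\epsilon$. At $z=z_\star$, the matrix $Y_\star$ is a critical point of Eq.~\eqref{eq:lagr}. Eliminating $Y_\perp$ as in part (i) and differentiating the expression in Eq.~\eqref{eq:zetaterms} gives $\Theta\zeta_\star=\beta\kappa g_\star$. Equation~\eqref{eq:S2} gives $\beta g_\star>4\kappa\delta\zeta_\star$, and hence $\Theta>4\kappa^2\delta$.

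Thus $\beta$ lies in the stated interval, and the critical point is the maximum. It follows that $f_\beta(z_\star)=\mathcal F(Y_\star,z_\star)=0$, that is, $p_\beta=p^\star$. By part (i), no other admissible $\beta$ gives a smaller value.

At $s=0$, every point of the unit circle has steady purity $p_\infty(\omega)$, which is less than the value $p_{\rm fr}$ at the center. The steady purity is continuous in $(s,u)$, so $|u^\star|<1$ for all sufficiently small $|s|$.

\emph{Part (iii)(b).} Here $\delta=0$, so $C=\Sigma_\star\Pi\Sigma_\star>0$.

\emph{Part (iii)(c).} Here $b=0$, so $E$ is a multiple of $I$. Let $\mathcal A=\omega[\,\cdot\,,J]$. This operator annihilates $I$, squares to $-4\omega^2$ on traceless symmetric matrices, and generates conjugation by rotations. Equation~\eqref{eq:S1} reads
\begin{align*}
C+\frac{2\zeta_\star}{\lambda_\star}E=2\beta(\lambda_\star+\mathcal A)^{-1}Y_\star=2\beta\int_0^\infty e^{-\lambda_\star t}e^{-t\mathcal A}Y_\star\,\dd t.
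\end{align*}
The integral is positive definite. Pairing with $Y_\star$ therefore shows that $\beta>0$.

Mark traceless parts by $\circ$. Equation~\eqref{eq:Y} at equilibrium and Eq.~\eqref{eq:S1} give
\begin{align*}
(\lambda_\star-\mathcal A)Y_\star^\circ=-g_\star R_\star^\circ,\qquad
(\lambda_\star+\mathcal A)C^\circ=2\beta Y_\star^\circ .
\end{align*}
Hence $(\lambda_\star^2+4\omega^2)C^\circ=-2\beta g_\star R_\star^\circ$. So $C$ and $R_\star$ have common eigenvectors, with oppositely ordered eigenvalues.

The hypothesis implies $\eta_2k_2e^{4|s|}\le\eta_1k_1$, or equivalently $r_+\tanh2|s|\le r_-$. The point $u=(-(r_+/r_-)\tanh2s,\,0)$ therefore lies in $\mathcal D$, and Eq.~\eqref{eq:Ru} gives $R_u=r_+I/\cosh2s$. Put $Z=R_\star-R_u$. Then $\tr(D_s^{-2}Z)=0$, and $\tr(CZ)\ge0$ by Eq.~\eqref{eq:KKT}.

If $Z=0$, then $C$ is a multiple of $I$, and it is positive by Eq.~\eqref{eq:zetapos}. Otherwise $Z$ has eigenvalues $n_+>0>n_-$, and the corresponding eigenvalues of $C$ satisfy $c_+<c_-$. Equation~\eqref{eq:zetapos} forces $c_->0$. Then $c_+n_+\ge-c_-n_->0$, so $c_+>0$ as well. Thus $C>0$. \hfill$\blacksquare$

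\begin{thebibliography}{99}

\bibitem{jacobs2003} K. Jacobs, Phys. Rev. A \textbf{67}, 030301(R) (2003).

\bibitem{wiseman2008} H. M. Wiseman and L. Bouten, Quantum Inf. Process. \textbf{7}, 71 (2008).

\bibitem{li2013} H. Li, A. Shabani, M. Sarovar, and K. B. Whaley, Phys. Rev. A \textbf{87}, 032334 (2013).

\bibitem{jiang2020} Y. Jiang, X. Wang, L. Martin, and K. B. Whaley, Phys. Rev. A \textbf{102}, 022612 (2020).

\bibitem{liu2026} J. Liu, Z. Wang, F. Li, and D. Ma, \emph{Record loss sets a rare-trajectory limit on quantum purification}, arXiv:2607.09118 (2026).

\bibitem{jacobs2004} K. Jacobs, \emph{Optimal feedback control for the rapid preparation of a single qubit}, arXiv:quant-ph/0410018 (2004).

\bibitem{sridharan2012} S. Sridharan, M. Yanagisawa, and J. Combes, \emph{Optimal rotation control for a qubit subject to continuous measurement}, arXiv:1211.5617 (2012).

\bibitem{doherty1999} A. C. Doherty and K. Jacobs, Phys. Rev. A \textbf{60}, 2700 (1999).

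\bibitem{genoni2016} M. G. Genoni, L. Lami, and A. Serafini, Contemp. Phys. \textbf{57}, 331 (2016).

\bibitem{ruskov2005} R. Ruskov, K. Schwab, and A. N. Korotkov, Phys. Rev. B \textbf{71}, 235407 (2005).

\bibitem{brunelli2020} M. Brunelli, D. Malz, A. Schliesser, and A. Nunnenkamp, \emph{Stroboscopic quantum optomechanics}, arXiv:2003.04361 (2020).

\bibitem{sabbagh2026} R. Sabbagh, O. Movilla Miangolarra, A. N. Jordan, and T. T. Georgiou, \emph{Measurement-angle control of a continuously monitored quantum oscillator: purification limits and optimal protocols}, arXiv:2611.00410 (2026).

\bibitem{leny2011} J. Le Ny, E. Feron, and M. A. Dahleh, IEEE Trans. Autom. Control \textbf{56}, 1381 (2011); arXiv:0810.5148.

\bibitem{shayman1986} M. A. Shayman, SIAM J. Control Optim. \textbf{24}, 1 (1986).

\bibitem{goh1966} B. S. Goh, SIAM J. Control \textbf{4}, 309 (1966).

\bibitem{willems1972} J. C. Willems, Arch. Ration. Mech. Anal. \textbf{45}, 321 (1972).

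\bibitem{angeli2012} D. Angeli, R. Amrit, and J. B. Rawlings, IEEE Trans. Autom. Control \textbf{57}, 1615 (2012).

\bibitem{anderson2007} B. D. O. Anderson and J. B. Moore, \emph{Optimal Control: Linear Quadratic Methods} (Dover, Mineola, NY, 2007).

\bibitem{sanders2007} J. A. Sanders, F. Verhulst, and J. Murdock, \emph{Averaging Methods in Nonlinear Dynamical Systems}, 2nd ed. (Springer, New York, 2007).

\end{thebibliography}

\end{document}
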